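# THE BEST SECOND KERNEL FOR A KERNEL-SMOOTHED KERNEL DISTRIBUTION FUNCTION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A kernel distribution function estimator can sometimes be improved by smoothing it again. We ask which second kernel, among all symmetric probability measures with finite variance, minimizes the asymptotic mean integrated squared error (AMISE). For a symmetric, square integrable initial kernel density with finite variance there is exactly one minimizer. If the initial kernel has a square integrable derivative, the minimizer is never a density. For the Laplace kernel it is finitely supported above a critical initial bandwidth. Below that bandwidth it is a uniform core flanked by a fixed infinite pattern of atoms, and its kernel efficiency has a closed form involving one constant. For the normal kernel it is always finitely supported, and its number of atoms grows like the 4/3 power of its standard deviation.

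*Key words:* Asymptotic mean integrated squared error, Kernel distribution function estimator, Kernel efficiency, Optimal kernel, Total positivity.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and density $f$. A kernel density $k_0$, its distribution function $K_0$ and a bandwidth $h$ define the estimator
$$\widehat F_h(x;K_0)=\frac1n\sum_{i=1}^nK_0\Big(\frac{x-X_i}{h}\Big).$$
By a *second kernel* we mean a symmetric probability measure $\nu$ with finite variance $v(\nu)$. Smoothing again with $\nu$ gives
$$\int\widehat F_h(x-hy;K_0)\,\nu(dy)=\widehat F_h(x;K_\nu),\qquad K_\nu=K_0*\nu .$$
This is an absolutely continuous distribution function even when $\nu$ has atoms.

Janssen, Swanepoel and Veraverbeke (2020) take for $\nu$ a given density at scale $c$, and give a condition under which small $c$ lowers the minimized AMISE. In their examples, a uniform second kernel improves the Laplace kernel, while a normal second kernel does nothing for the normal kernel.

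Our question is which second kernel is best for a given initial estimator. Since the uniform kernel is best for a single smoothing (Swanepoel, 1988; Jones, 1990), one might expect a uniform answer. We show that for smooth $k_0$ no density is optimal, and we describe the optimum for the Laplace and normal kernels.

The question appears to be new, but the answers have relatives in other fields. Robbins (1980) found geometrically accumulating contact points in control problems with a third-order state constraint. His problem is the small-scale limit of our Laplace case, and the ratio in Theorem 2(iii) is that of his self-similar solution.

The optimal input of the amplitude-constrained Gaussian channel is finitely supported (Smith, 1971). Abbott and Machta (2019) derived a 4/3 law for its size heuristically, Firdaus, Barletta and Dytso (2026) proved the lower bound, and Fan, Zou, Gao and Wang (2026) obtained exact asymptotics. Those results concern mutual information and do not cover the AMISE. Our lower bound shares with Firdaus et al. the step from local flatness to many atoms. Total positivity and zero counting were used for the channel by Dytso, Yagli, Poor and Shamai (2020); our upper bound combines them with a determinant inequality (Lemma 4).

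## 2. Preliminaries

We use two conditions.

**(F)** $f$ is continuously differentiable and square integrable, and $0<D(f):=\int (f')^2dF<\infty$.

**(K)** $k_0$ is a symmetric density with $\mu_2(k_0):=\int z^2k_0(z)dz<\infty$ and $R(k_0)<\infty$, where $R(g)=\int g^2$.

Let $Y,Y'\sim\nu$ and $Z$ be independent, where $Z$ has density $w=k_0*k_0$. Put
$$\sigma^2(\nu)=\mu_2(k_0)+v(\nu),\qquad I(K)=\tfrac12\int K(1-K),\qquad G(\nu)=4I(K_\nu)=E|Y-Y'+Z|.$$
The AMISE and the kernel efficiency (KE), as defined in Janssen et al. (2020, Section 2), become
$$AMISE=\frac1{6n}+\frac{hR(f)}{2n}\Big\{\frac{\sigma^4(\nu)}{2\tau}-G(\nu)\Big\},\qquad KE(K_\nu)=\frac{\sqrt3\,G(\nu)}{2\sigma(\nu)},\tag{1}$$
where $\tau=R(f)/\{nh^3D(f)\}$. For $h$ proportional to $n^{-1/3}$, $\tau$ does not depend on $n$. Large $\tau$ means that the initial estimator is undersmoothed. Recall that $KE\le1$, with equality only for uniform $K_\nu$.

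Section 3 treats general kernels and Section 4 the Laplace and normal kernels. Both rest on the following equivalence theorem, of the type familiar from optimal design.

**Lemma 1.** *Assume (K) and let $L>0$. The functional $G(\nu)-v(\nu)/L$ has a unique maximizer $\nu_L$, which is supported in $[-L,L]$. A second kernel $\nu$ equals $\nu_L$ if and only if, for some constant $\gamma$, the function*
$$u(x)=\tfrac12x^2-L\,E|x-Y-Z|+\gamma\tag{2}$$
*is nonnegative and vanishes on the support of $\nu$.*

*Proof.* Since $G\le\sqrt2\,\sigma$, a maximizing sequence has bounded variances. Along a weakly convergent subsequence, $G$ converges by uniform integrability and $v$ is lower semicontinuous. So a maximizer exists.

With $\varphi_0,\varphi_\nu$ the characteristic functions of $k_0,\nu$, we have
$$G(\nu)=\frac1\pi\int_{-\infty}^{\infty}\frac{1-\varphi_0^2(t)\varphi_\nu^2(t)}{t^2}\,dt,$$
so the functional is concave. Its derivative at $\nu$ towards $\tilde\nu$ is $-(2/L)\int u\,d(\tilde\nu-\nu)$. Hence $\nu$ is a maximizer exactly when it is carried by the minimum set of the even function $u$.

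That set lies in $[-L,L]$, because $u'(x)=x-L+2L\,P(Y+Z>x)$. By strict convexity of the square, the characteristic functions of two maximizers agree near $0$, where $\varphi_0\ne0$. Being entire, they agree everywhere. ∎

From now on $u$ is the function (2) for $\nu_L$. We write $S$ for the support of $\nu_L$, $\sigma_L=\sigma(\nu_L)$ and $m=2L\nu_L$. Then
$$u''=1-w*m,\qquad u\ge0,\qquad u=u'=0\ \text{ on }S.\tag{3}$$
A *gap* is a bounded component of $\mathbb R\setminus S$. The letter $C$ denotes positive constants that depend only on $k_0$.

**Lemma 2.** *Let $k_0$ be the Laplace or normal density. Then $m(J)\le C$ for every interval $J$ of length one, every gap has length at most $C$, and $L-\max S\le C$.*

*Proof.* At $x\in S$ we have $u''(x)\ge0$, so $w(1)\,m([x-1,x+1])\le1$. This gives the first claim. Consequently, for every open interval $J$ disjoint from $S$,
$$\int_Jw*m\le C\sum_{j\ge0}P(|Z|\ge j)\le C.$$
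Since $u'=0$ on $S$, the integral equals the length of $J$ when $J$ is a gap. It equals $L-\max S$ when $J=(\max S,\infty)$. ∎

## 3. Minimized AMISE

**Theorem 1.** *Assume (F) and (K).*

*(i) The map $L\mapsto L\sigma_L^2$ is an increasing bijection of $(0,\infty)$. The unique second kernel minimizing the AMISE is $\nu_L$, where $L\sigma_L^2=\tau$.*

*(ii) Among second kernels with the same variance, $\nu_L$ is the unique maximizer of KE. Every variance occurs for some $L$, and $C^{-1}L\le\sigma_L\le CL$ for $L\ge1$.*

*(iii) The AMISE is minimized by $\delta_0$, that is, by no further smoothing, if and only if $\tau\le\mu_2(k_0)/\{2R(k_0)\}$.*

*(iv) If $k_0$ is absolutely continuous and $R(k_0')<\infty$, then every $\nu_L$ has an isolated atom. In particular, no density is optimal.*

*Proof.* (i) A minimizer $\nu$ exists as in Lemma 1. Its first-order condition is that of Lemma 1 with $L=\tau/\sigma^2(\nu)$, so $\nu=\nu_L$ and $L\sigma_L^2=\tau$. As $\tau>0$ is arbitrary, the map is onto. For $L<L'$, adding the optimality inequalities of $\nu_L$ and $\nu_{L'}$ gives $\sigma_L\le\sigma_{L'}$. So the map is strictly increasing, which also gives uniqueness.

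(ii) The first claim follows from (1) and Lemma 1. Comparison with the uniform law on $[-L,L]$ gives $\sqrt2\,\sigma_L\ge G(\nu_L)\ge2L/3-L/3$. Also $v(\nu_L)\le L^2$. By (i), $\sigma_L$ is continuous in $L$. Together with (iii), this proves the remaining claims.

(iii) For $\nu=\delta_0$, the function (2) has second derivative $1-2Lw$, and $w\le w(0)=R(k_0)$. It is therefore minimal at $0$ exactly when $2LR(k_0)\le1$. Now use (i).

(iv) Here $w''=k_0'*k_0'$ is continuous, so $u\in C^4$. Since $k_0'$ is odd and $k_0*m$ is not constant,
$$\int u^{(4)}dm=-\iint w''(x-y)\,m(dx)\,m(dy)=\int(k_0'*m)^2>0 .$$
By Rolle's theorem, $u^{(4)}$ vanishes at every accumulation point of $S$. Hence $S$ has an isolated point. ∎

**Remark 1.** If $h$ is the AMISE-optimal bandwidth for $K_0$, then $\tau=\mu_2^2(k_0)/\{2I(K_0)\}$. By (iii), some second kernel improves this estimator exactly when $I(K_0)<R(k_0)\mu_2(k_0)$. This is condition (10) of Janssen et al. (2020). When it fails, no second kernel of any shape or scale helps at that bandwidth.

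**Example 1** (Uniform initial kernel). Part (iv) covers the Epanechnikov, triangular, Laplace and normal kernels. The uniform kernel on $[-\frac12,\frac12]$ can be treated directly. Let $p\le2L\le p+1$ with $p$ a positive integer, and put $b=p-p(p+1)/(4L)$. Then
$$\nu_L=\sum_{j=0}^{p-1}\frac{p-j}{p(p+1)}\,(\delta_{j-b}+\delta_{b-j}).$$
Indeed $w(x)=(1-|x|)_+$, so $w*m$ equals $1$ on $[-b,b]$ and is nonincreasing on $[b,\infty)$. Lemma 1 applies.

## 4. The Laplace and normal kernels

The proofs of the next two theorems are in the Appendix.

**Theorem 2.** *Let $k_0(x)=e^{-|x|}/2$. There are constants $L_*,\Gamma>0$, points $t_1>t_2>\cdots\to0$ and masses $m_j>0$ with $\sum m_j=L_*$, none depending on $L$, such that the following hold.*

*(i) For $L<L_*$, $\nu_L$ has finite support.*

*(ii) For $L\ge L_*$ and $a=L-L_*$,*
$$2L\,\nu_L(dx)=\mathbf 1_{[-a,a]}(x)\,dx+\sum_{j\ge1}m_j\,(\delta_{a+t_j}+\delta_{-a-t_j})(dx).\tag{4}$$

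*(iii) As $j\to\infty$, $t_{j+1}/t_j\to\rho=0.3194\ldots$, the smaller root of $\rho+1/\rho=1+\sqrt6$.*

*(iv) For $L\ge L_*$,*
$$\sigma_L^2=\frac{L^2}3+\frac\Gamma L,\qquad KE(K_{\nu_L})=\frac{1+3\Gamma/(4L^3)}{(1+3\Gamma/L^3)^{1/2}}.$$

Thus, beyond $L_*$, further undersmoothing only lengthens the uniform core.

**Example 2** (Laplace initial kernel). Solving equation (A.4) numerically from gap to gap gives $L_*\approx4.17$, $\Gamma\approx1.34$ and Table 1. These values are illustrative and are not used in the proofs.

**Table 1.** Approximate positions and masses of the outer atoms.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $t_j$ | 2.385 | 0.747 | 0.238 | 0.076 |
| $m_j$ | 2.930 | 0.846 | 0.268 | 0.085 |

By (12) and (13) of Janssen et al. (2020), the uniform second kernel with the same variance has $1-KE\sim15/(8L^3)$. The optimum has $1-KE\sim3\Gamma/(4L^3)\approx1.00/L^3$, so it removes almost half of the remaining loss.

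**Theorem 3.** *Let $k_0$ be the standard normal density. For every $L>0$, $\nu_L$ is supported on a finite number $N$ of points. For $L\ge1$,*
$$C^{-1}L^{4/3}\le N\le CL^{4/3}.$$

**Remark 2.** By Theorem 1, the best re-smoothed normal estimator is a weighted average of $N$ translates of the initial one, with $N$ of exact order $\tau^{4/9}$ as $\tau\to\infty$. We do not prove that $N/L^{4/3}$ converges.

## Appendix

**Proof of Theorem 2.** Here $w(x)=(1+|x|)e^{-|x|}/4$ and $(1-\partial^2)^2w=\delta_0$. By (3), in the sense of distributions,
$$m=1-u''+2u^{(4)}-u^{(6)}.\tag{A.1}$$
So $u\in C^4$, and $u^{(5)}$ has locally bounded variation, with jump $-m(\{x\})$ at $x$. Define
$$\mathcal E=uu'-2uu'''+2u'u''+uu^{(5)}-u'u^{(4)}+u''u''',$$
$$\mathcal H=u-\tfrac12(u')^2+2u'u'''-(u'')^2-u'u^{(5)}+u''u^{(4)}-\tfrac12(u''')^2 .$$
The measures $u\,dm$ and $u'\,dm$ vanish. Differentiating and using (A.1), we find that $\mathcal H$ is constant and, since $\mathcal E$ is odd, that
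$$\mathcal E(x)=\int_0^x\{u+(u')^2+2(u'')^2+(u''')^2\}.\tag{A.2}$$
On $S$ the two functions reduce to
$$\mathcal E=u''u''',\qquad\mathcal H=u''u^{(4)}-(u'')^2-\tfrac12(u''')^2.\tag{A.3}$$

*Step 1: $S$ is infinite for large $L$.* Let $(\alpha,\beta)\subset[0,\infty)$ be a gap of length $\ell$, and put $U(s)=\ell^{-6}u(\alpha+\ell s)$. On $[0,1]$,
$$U^{(6)}-2\ell^2U^{(4)}+\ell^4U''=1,\qquad U=U'=0\ \text{ at }0\text{ and }1.\tag{A.4}$$
The functions for which the left side is constant form a seven-dimensional space that depends continuously on $\ell\in[0,C]$. A function with these boundary values and $U'''\equiv0$ is zero. By compactness,
$$\|U\|_{C^6}^2\le C\int_0^1(U''')^2 .$$
Also $\|U\|_{C^6}\ge C^{-1}$ by (A.4). Undoing the scaling and using (A.2) and (A.3),
$$\ell^7+\mathcal E(\beta)\le C\int_\alpha^\beta(u''')^2\le C\{\mathcal E(\beta)-\mathcal E(\alpha)\}.\tag{A.5}$$

By (3) and Lemma 2, $u''$ and $u'''$ are bounded by $C$, so $\mathcal E\le C$ on $S$. Suppose $S$ is finite, and number the gaps in $[0,\infty)$ from the right. By (A.5), the values of $\mathcal E$ at their endpoints decay geometrically, and the gap lengths have sum at most $C$. The closures of these gaps and of at most one more cover $[0,\max S]$. Lemma 2 now gives $L\le C$.

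*Step 2: proof of (i) and (ii).* Suppose $S$ is infinite, with largest accumulation point $a\ge0$. By Rolle's theorem, $u^{(j)}(a)=0$ for $j\le4$. Hence $\mathcal E(a)=0$, and (A.2) gives $u=0$ on $[-a,a]$. By (A.1), $m$ is Lebesgue measure on $(-a,a)$.

The set $S$ accumulates at $a$ from the right. For $a=0$ this follows from symmetry. Let $a>0$ and suppose it fails. Then $u^{(5)}(a+)=-m(\{a\})\le0$, and $u\ge0$ forces equality. Up to the next point of $S$, (A.1) then gives
$$u''(a+t)=1-\cosh t+\tfrac12t\sinh t>0 .$$
So there is no next point and $u''$ is unbounded above, contradicting $u''\le1$.

Thus $S\cap(a,\infty)$ is a sequence $a+t_j$ decreasing to $a$, with masses $m_j>0$. Put $L_*=\sum m_j$. Zeros of $u^{(4)}$ accumulate at $a$ from the right, so $u^{(5)}(a+)=0$. Also $u^{(5)}(a-)=0$, by symmetry if $a=0$. Hence $m(\{a\})=0$, and (4) holds for this $L$.

For any $a'\ge0$, let $\tilde u(x)=u(|x|-a'+a)$ for $|x|>a'$, and $\tilde u(x)=0$ otherwise. Let $\tilde m$ be the right side of (4) with $a'$ in place of $a$. The pair $(\tilde u,\tilde m)$ satisfies (A.1), because $u^{(j)}(a+)=0$ for $j\le5$. Since $\tilde u''$ is bounded, $\tilde u''=1-w*\tilde m$. Being even, $\tilde u$ has the form (2) for $L'=a'+L_*$ and $\nu=\tilde m/(2L')$. By Lemma 1, (4) holds for every $L'\ge L_*$.

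Step 1 supplies one $L$ with infinite $S$, which proves (ii). Any other such $L$ yields the same $L_*$, by uniqueness of $\nu_{L'}$ for large $L'$, and so satisfies $L\ge L_*$. This proves (i).

*Step 3: proof of (iv).* Evaluation at $a$ gives $\mathcal H\equiv0$. As $x\to\infty$, $u(x)$ differs from $x^2/2-Lx+\gamma$ by a term that is exponentially small with all its derivatives. So $\mathcal H\to\gamma-L^2/2-1$, and $\gamma=L^2/2+1$. Now $\int u\,d\nu_L=0$ and $\mu_2(k_0)=2$ give
$$G(\nu_L)=\frac{\sigma_L^2+L^2}{2L}.$$
By (4), $\sigma_L^2$ is smooth in $L$. The optimality of $\nu_L$ within the family $(\nu_{L'})$ gives $dG(\nu_L)/dL=L^{-1}d\sigma_L^2/dL$. These two relations yield $d(L\sigma_L^2)/dL=L^2$, and both formulas follow. Finally $\Gamma>0$, because $KE<1$.

*Step 4: proof of (iii).* Let $\ell_j=t_j-t_{j+1}$, and let $U_j$ be the function in (A.4) for the gap $(a+t_{j+1},a+t_j)$. At the atoms $\mathcal E>0$, so $u''>0$ and $u'''>0$ there. From $\mathcal H=0$,
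$$U_j'''(0)^2=2U_j''(0)U_j^{(4)}(0)-2\ell_j^2U_j''(0)^2.\tag{A.6}$$

The $U_j$ are bounded in $C^6[0,1]$. Otherwise, since $\ell_j\to0$, a normalized subsequence would converge to a nonzero polynomial $s^2(1-s)^2(ps+q)$. For this polynomial (A.6) reads $3p^2+4pq+4q^2=0$, which is impossible.

Every limit point $U$ of $(U_j)$ therefore has the form
$$720\,U(s)=s^2(1-s)^2(s^2+ps+q).$$
The signs of $U''(0)$ and $U'''(0)$ give $p\ge2q\ge0$. With $r=1+p+q$, (A.6) becomes $3(p+2q)^2=8qr$. Put $\kappa=\sqrt{8/3}$, $y=\sqrt{q/r}$ and $P(y)=1-\kappa y+y^2$. Then $0\le y\le\kappa/4$, $r=1/P(y)$, and
$$720\,\big(U''(0),\,U''(1),\,U^{(4)}(0),\,U^{(4)}(1)\big)=r\,\big(2y^2,\ 2,\ 9(\kappa-4y)^2,\ 9(4-\kappa y)^2\big).$$

Let $y_j=\{U_j''(0)/U_j''(1)\}^{1/2}$. Continuity of $u''$ and $u^{(4)}$ at $a+t_{j+1}$ gives
$$U_j''(0)\,U_{j+1}^{(4)}(1)^2=U_{j+1}''(1)\,U_j^{(4)}(0)^2.$$
Hence every limit point $(y,z)$ of $(y_j,y_{j+1})$ satisfies $y<\kappa/4$ and
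$$\chi(y)\,\omega(y)=\omega(z),\qquad\text{where }\ \chi(y)=\frac{y^2(4-\kappa y)^4}{(\kappa-4y)^4},\quad\omega(y)=\frac{P(y)}{(4-\kappa y)^4}.$$
Here $\omega'(y)=2\kappa y^2/(4-\kappa y)^5\ge0$. The function $\chi$ is strictly increasing, and $\chi(\rho^2)=1$.

Taking $y=\limsup y_j$, we have $z\le y$, so $\chi(y)\le1$ and $y\le\rho^2$. In the same way $\liminf y_j\ge\rho^2$. Thus $y_j\to\rho^2$, and
$$(\ell_{j+1}/\ell_j)^4=U_j''(0)/U_{j+1}''(1)\to\rho^4.$$
Summing tails gives (iii). ∎

**Preparations for Theorem 3.** Now $w(z)=e^{-z^2/4}/(2\sqrt\pi)$. The function $u$ is entire and nonconstant, so $S$ is finite. It remains to prove the two bounds for large $L$. (The upper bound argument below also applies to bounded $L\ge1$.)

Write $z=x+iy$. By Lemma 2, $|u''(z)|\le Ce^{y^2/4}$, and $u$ has a double zero within distance $C$ of each $x_0\in[-L,L]$. Hence, for such $x_0$,
$$|u(z)|+|u'(z)|+|u''(z)|\le C(1+|z-x_0|)^2e^{y^2/4}.\tag{A.7}$$

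Call an entire function $g$ a *test function* if $g(z)=O(e^{-\lambda x^2+2y^2/5})$ for some $\lambda>0$. We use the Bargmann-type inner product
$$\langle g_1,g_2\rangle=\pi^{-1/2}\iint g_1(z)\overline{g_2(z)}\,e^{-y^2}dx\,dy .$$
Plancherel's theorem in $x$, followed by integration in $y$, gives $g(t)=\langle g,w(\cdot-t)\rangle$ for test functions $g$ and real $t$. Integrating in $t$, and then by parts in $x$,
$$\int g\,dm-\int g(t)\,dt=-\langle g,u''\rangle=\langle g',u'\rangle.\tag{A.8}$$

**Lemma 3.** *Every $x_0\in[-L,L]$ lies within distance $C(1+L-|x_0|)^{-1/3}$ of $S$.*

*Proof.* By Lemma 2 we may assume that $d=L-|x_0|$ is large. Put
$$\varepsilon=\tfrac12d^{-4/3},\qquad\theta(z)=e^{-\varepsilon(z-x_0)^2},\qquad Q=\{|x-x_0|\le d,\ |y|\le d^{1/3}\}.$$
Since $\theta u$ vanishes on $S$, (A.8) gives
$$\int_{\mathbb R}\theta u+\langle\theta u',u'\rangle+\langle\theta'u,u'\rangle=0.\tag{A.9}$$
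By (A.7), the moduli of the two planar integrands have integral $O(e^{-d^{2/3}/4})$ outside $Q$. On $Q$ we have $|\arg\theta|\le1$, so $\operatorname{Re}\theta\ge|\theta|/2$. We also have $|\theta'|\le2d^{-1/3}|\theta|$ there. Let
$$W=\int_{\mathbb R}\theta u+\pi^{-1/2}\iint_Q|\theta||u'|^2e^{-y^2}.$$

For $|x-x_0|\le d$, (A.7) gives $u(x)^2\le Cu(x)$. Moreover,
$$|u(x+iy)|^2\le2u(x)^2+2y\int_0^y|u'(x+it)|^2dt .$$
Multiplying by $|\theta|e^{-y^2}$ and using Fubini's theorem, we get $\iint_Q|\theta||u|^2e^{-y^2}\le CW$. The real part of (A.9) therefore gives $(\frac12-Cd^{-1/3})W\le Ce^{-d^{2/3}/4}$. Consequently
$$\iint_{\mathbb C}|\theta||u'|^2e^{-y^2}\le Ce^{-d^{2/3}/4}.\tag{A.10}$$

Let $\psi(t)=(1-t^2)(\sin t/t)^4$. Then $\int\psi=\pi/6$ and $|\psi(t)|+|\psi'(t)|\le Ce^{4|\operatorname{Im}t|}$. Take $\delta=16d^{-1/3}$ and $g(z)=\theta(z)\psi((z-x_0)/\delta)$. By the Cauchy–Schwarz inequality and (A.10),
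$$|\langle g',u'\rangle|^2\le Cd^{C}\exp\big(32/\delta^2-d^{2/3}/4\big)=Cd^Ce^{-d^{2/3}/8}.$$
On the other hand, $\int g(t)dt=\delta\{\pi/6+o(1)\}$ as $d\to\infty$. So $\int g\,dm>0$ by (A.8). Since $g\le0$ on the real line outside $(x_0-\delta,x_0+\delta)$, this interval meets $S$. ∎

For real sets $A=\{a_1<\dots<a_p\}$ and $B=\{b_1<\dots<b_p\}$, put
$$\Delta(A,B)=\det[w(a_i-b_j)],\qquad|A-B|^2=\sum(a_i-b_i)^2.$$
The Gaussian kernel is strictly totally positive, which means that $\Delta(A,B)>0$ for all such sets (Karlin, 1968).

**Lemma 4.** *For all such $A$ and $B$,*
$$e^{-|A-B|^2/2}\le\frac{\Delta(A,B)^2}{\Delta(A,A)\,\Delta(B,B)}\le1.$$

*Proof.* Since $w(a-b)=\langle w(\cdot-a),w(\cdot-b)\rangle$, the upper bound is the Cauchy–Schwarz inequality for Gram determinants.

Let $\Phi=\log\Delta$ and $M_{ij}=\partial_{a_i}\partial_{b_j}\Phi$. Obtain $A'$ and $B'$ by slightly increasing $a_i$ and $b_j$. The Desnanot–Jacobi identity gives
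$$\Delta(A,B)\Delta(A',B')-\Delta(A,B')\Delta(A',B)=\Delta(A\cup A',B\cup B')\,\Delta(A\cap A',B\cap B')>0 .$$
Hence $M_{ij}\ge0$.

Translating $A$ by $s$ multiplies $\Delta$ by $\exp\{-ps^2/4+s\sum(b_i-a_i)/2\}$. So $\sum_i\partial_{a_i}\Phi=\sum(b_i-a_i)/2$, and every column of $M$ sums to $\frac12$. By symmetry so does every row. It follows that $\xi^{\top}M\xi\le|\xi|^2/2$ for all $\xi$.

Take $\xi=B-A$ and $A_s=A+s\xi$. Then
$$\Phi(A,A)+\Phi(B,B)-2\Phi(A,B)=\int_0^1\!\!\int_0^1\xi^\top M(A_s,A_t)\,\xi\,ds\,dt\le\tfrac12|\xi|^2 .\qquad∎$$

For real $t\notin A$, let $d(t\mid A)$ be the distance from $w(\cdot-t)$ to the span of the functions $w(\cdot-a)$, $a\in A$. Then, for every test function $g$ vanishing on $A$,
$$d(t\mid A)^2=\frac{\Delta(A\cup\{t\},A\cup\{t\})}{\Delta(A,A)}>0,\qquad|g(t)|\le d(t\mid A)\,\|g\|.\tag{A.11}$$

**Proof of Theorem 3.** Lemma 3, applied on $[-L/2,L/2]$, gives $N\ge C^{-1}L^{4/3}$.

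Let $\ell_1,\dots,\ell_{N-1}$ be the gap lengths from left to right. They are bounded, so Lemma 3 at the midpoints gives
$$\sum\ell_j^2\le C\int_{-L}^L(1+L-|x|)^{-1/3}dx\le CL^{2/3}.\tag{A.12}$$
We use this to show that $u''$ cannot be too small near any $x_0\in[-L,L]$, and then count its zeros.

*Step 1: two nearby sets.* By Rolle's theorem we can choose two zeros of $u''$ in each gap. Add three further points $z_1,z_2,z_3\in[x_0,x_0+3]$ at mutual distance at least $\frac12$. This gives a set $B$ of $2N+1$ points.

For small $\eta>0$, choose a solution of $u=\eta$ on each side of each atom, tending to that atom as $\eta\to0$. Call this set of $2N$ points $S_\eta$. For $t\in[L+1,L+2]$, put $A=S_\eta\cup\{t\}$.

The $i$th points of $A$ and $B$ both have $i/2+O(1)$ atoms to their left, and both lie in $[\min S-C,\max S+C]$. With $\ell_0=\ell_N=C$, we get $|a_i-b_i|\le\sum_{|j-i/2|\le C}\ell_j$. By (A.12), $|A-B|^2\le CL^{2/3}$.

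*Step 2: a nonnegative function vanishing on $S$.* Expand $\Delta(A,B)$ along its last row:
$$\Lambda_\eta(t)=\sum_{b\in B}c_b\,w(t-b),\qquad|c_b|=\Delta(S_\eta,B\setminus\{b\}).$$
Regarded as a function on $\mathbb R$, $\Lambda_\eta$ vanishes on $S_\eta$. By total positivity, it is positive outside the $N$ small closed intervals around the atoms with endpoints in $S_\eta$.

Apply the lower bound of Lemma 4 to $\Delta(A,B)$ and the upper bound to $|c_b|$. For $t\in[L+1,L+2]$ this gives
$$\Lambda_\eta(t)\ge e^{-CL^{2/3}}\,|c_b|\,d(t\mid S_\eta)\,d(b\mid B\setminus\{b\}).$$
Since $u'(x)\ge x-L$, we have $u(t)\ge\frac12$. The test function $(u(z)-\eta)e^{-(z-L)^2/12}$ has norm at most $C$ by (A.7). Hence $d(t\mid S_\eta)\ge C^{-1}$ by (A.11).

Normalize so that $\sum|c_b|=1$, and let $\eta\to0$ along a subsequence. The limit $\Lambda=\sum c_bw(\cdot-b)$ is nonnegative, is not identically zero, and vanishes on $S$. For every $b\in B$ it satisfies
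$$\int\Lambda\ge e^{-CL^{2/3}}\,|c_b|\,d(b\mid B\setminus\{b\}).\tag{A.13}$$

*Step 3: a lower bound for $u''$.* By (3) and the choice of $B$,
$$0<\int\Lambda=\int\Lambda-\int\Lambda\,dm=\sum_{b\in B}c_b\,u''(b)=\sum_{k=1}^3c_{z_k}u''(z_k).$$
Choose $k$ with $c_{z_k}u''(z_k)\ge\frac13\int\Lambda$. Then $c_{z_k}\ne0$, and (A.13) gives
$$|u''(z_k)|\ge e^{-CL^{2/3}}d(z_k\mid B\setminus\{z_k\}).$$
The test function
$$g(z)=u''(z)\,e^{-(z-x_0)^2/12}\prod_{l\ne k}(z-z_l)$$
vanishes on $B\setminus\{z_k\}$, and $|g(z_k)|\ge C^{-1}|u''(z_k)|$. So (A.11) gives $\|g\|\ge e^{-CL^{2/3}}$.

By (A.7), $|g(z)|^2e^{-y^2}\le Ce^{-|z-x_0|^2/7}$. If $r$ is a sufficiently large constant multiple of $L^{1/3}$, at least half of $\|g\|^2$ therefore comes from the disc $|z-x_0|\le r$. This disc then contains a point $\zeta$ with $|u''(\zeta)|\ge e^{-CL^{2/3}}$.

*Step 4: counting.* On $|z-\zeta|\le4r$ we have $|u''|\le e^{CL^{2/3}}$. By Jensen's formula, $u''$ has at most $CL^{2/3}$ zeros in the disc $|z-\zeta|\le2r$, which contains $[x_0-r,x_0+r]$. At most $CL^{2/3}$ such intervals cover $[-L,L]$. Since $u''$ has at least $2N-2$ zeros there, $N\le CL^{4/3}$. ∎
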